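# A Sharp Convergence Threshold for the Modified Subgradient Projections Method with Smooth Constraints and No Common Slater Point

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified cyclic subgradient projections (MCSP) algorithm for the convex feasibility problem overshoots violated constraints by perturbations $\varepsilon_t\downarrow0$. Its finite convergence theory needs a Slater point. We study the algorithm in Euclidean space, under any repetitive control, when the problem is consistent but each inequality is only assumed to be strictly feasible on its own.

Consider problems with at least two variables and two constraints, whose gradients are locally Hölder continuous with exponent $\gamma\in(0,1]$. We prove that the algorithm converges on all of them if and only if $\sum\varepsilon_t^{2+\gamma}<\infty$, where the sum runs over the times at which the control changes its index. If the sum is infinite, two fixed functions in the plane drive the iterates to infinity from almost every initial point of a half-plane. The exponent remains $3$ for infinitely differentiable constraints, whereas real-analytic constraints need no summability at all. For nonsmooth constraints the exponent $2$ suffices and no larger exponent does.

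**Keywords.** Convex feasibility problem, modified subgradient projections, Slater condition, repetitive control, expanding controls, divergence.

## 1 Introduction

Let $g_1,\dots,g_m:R^n\to R$ be convex and put $\mathcal M:=\{1,\dots,m\}$. The *convex feasibility problem* (CFP) asks for a point of
$$Q:=\{x\in R^n\mid g_i(x)\le0\text{ for all }i\in\mathcal M\}.$$
The MCSP method of De Pierro and Iusem [8] adds a perturbation $\varepsilon_t>0$ to the constraint value in the subgradient projection step of Censor and Lent [6]. It converges finitely if $\varepsilon_t\downarrow0$, $\sum\varepsilon_t=\infty$, the control is almost cyclic, and there is a *Slater point*, at which all the $g_i$ are negative.

Censor, Chen and Pajoohesh [5] studied the method under repetitive controls with expanding windows. Their theorem keeps the Slater condition and adds a further hypothesis [5, Condition 19]. Kolobov, Reich and Zalas [10] showed that the added hypothesis cannot simply be deleted, and that it becomes unnecessary if the perturbation is updated only when the iterate moves.

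We ask how much survives without the Slater condition, which a user can seldom check in advance. Finite convergence is lost at once: for the inequalities $x\le0$ and $-x\le0$, the unrelaxed iterates jump between the values $\pm\varepsilon_t$. One might still expect convergence to a solution, since the perturbations vanish.

The closest result known to us is due to Kolobov, Reich and Zalas [9, Theorem 4.1]. Under regularity assumptions, but without an interior point, they prove convergence of bounded trajectories for intermittent controls and $\sum\varepsilon_t<\infty$. Their setting, cutters in Hilbert space, is wider than ours. However, their hypotheses exclude both the perturbations and the expanding controls of [5].

We assume that $Q\ne\emptyset$ and that each $g_i$ is negative somewhere. Let $\Sigma_q$ be the sum of $\varepsilon_t^q$ over the times at which the control changes its index. For $n,m\ge2$, any fixed repetitive control, and any fixed relaxation parameters in a compact subinterval of $(0,2)$, we prove the following.

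| Constraint functions | Convergence on all problems of the class |
|---|---|
| convex | holds if $\Sigma_2<\infty$; fails if $\Sigma_q=\infty$ for some $q>2$ |
| locally $\gamma$-Hölder gradients, $0<\gamma\le1$ | holds if and only if $\Sigma_{2+\gamma}<\infty$ |
| $C^\infty$ | holds if and only if $\Sigma_3<\infty$ |
| real-analytic | always holds |

Boundedness of the iterates is part of the conclusion. In our main counterexample it is boundedness itself that fails.

The counterexample rests on a slow drift along $Q$, caused by oscillation across $Q$. A similar mechanism is known for normalized gradient descent [2]. For the matching positive result, the usual quasi-Fejér estimate [7] is too weak, because one step can increase the squared distance to a solution by an amount of order $\varepsilon_t^2$. We measure instead the distance to a moving point that absorbs the oscillation. That point is kept under control by the boundedness of products of projections onto finitely many hyperplanes [1, 3, 11].

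Section 2 discusses controls, Section 3 proves convergence, and Section 4 gives the counterexamples. Section 5 draws consequences for the choice of parameters.

## 2 Control sequences and their switching times

Throughout, $\{\varepsilon_t\}_{t=0}^\infty$ is positive, nonincreasing and tends to zero. Its sum may be finite or infinite.

**Definition 1** *A control sequence $\{i(t)\}_{t=0}^\infty\subseteq\mathcal M$ is* repetitive *if it takes every value in $\mathcal M$ infinitely often. Its set of* switching times *is $S:=\{t\ge1\mid i(t)\ne i(t-1)\}$. For $q>0$ put*
$$\Sigma_q:=\sum_{\sigma\in S}\varepsilon_\sigma^q,\qquad E_q(t):=\varepsilon_t^q+\sum_{\sigma\in S,\ \sigma>t}\varepsilon_\sigma^q .$$

The switching times cut any interval of iteration indices into *blocks* on which the control is constant. If $\Sigma_q<\infty$, then $E_q(t)\to0$.

**Example 2** ***Almost cyclic control.*** *Let $m\ge2$, and let the iteration indices be divided into windows of equal length, each using all of $\mathcal M$. Every window contains a switching time. Hence $\Sigma_q<\infty$ if and only if $\sum_t\varepsilon_t^q<\infty$.*

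**Example 3** ***Linearly increasing blocks.*** *Let $m\ge2$, and let the $k$-th window use each of $1,\dots,m$ in turn, $k$ times in succession. This is an expanding control of the kind in [5, Example 7]. For $\varepsilon_t=(t+1)^{-\nu}$, the series $\Sigma_q$ is comparable to $\sum_k k^{-2\nu q}$.*

## 3 Convergence of the method without a common Slater point

**Algorithm 4** ***The MCSP method with repetitive control.***

**Initialization:** *Choose $x^0\in R^n$ and $\beta\in(0,1)$.*

**Iterative Step:** *If $g_{i(t)}(x^t)\le0$, put $x^{t+1}=x^t$. Otherwise choose $s^t\in\partial g_{i(t)}(x^t)$ and put*
$$x^{t+1}=x^t-\lambda_ts^t,\qquad\lambda_t:=\alpha_t\frac{g_{i(t)}(x^t)+\varepsilon_t}{\|s^t\|^2}.$$

**Relaxation Parameters:** *$\beta\le\alpha_t\le2-\beta$.*

**Control Sequence:** *$\{i(t)\}$ is repetitive.*

We call $\{x^t\}$ a *run*, and we call a step with $g_{i(t)}(x^t)>0$ a *correction*. The following condition is assumed throughout this section.

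**Condition 5** *$Q\ne\emptyset$, and there are $\hat\varepsilon>0$ and points $\hat x^1,\dots,\hat x^m$ with $g_i(\hat x^i)\le-\hat\varepsilon$ for each $i$.*

The points $\hat x^i$ need not coincide. Example 19 shows that their existence cannot be omitted.

When discussing one correction we drop the indices and write $x^+=x-\lambda s$. For every $p\in R^n$ we have $\langle s,x-p\rangle\ge g(x)-g(p)$ and
$$\|x^+-p\|^2=\|x-p\|^2-\lambda\big(2\langle s,x-p\rangle-\alpha(g(x)+\varepsilon)\big).$$
Consequently,
$$\langle s,x-p\rangle\ge g(x)+\varepsilon\quad\Longrightarrow\quad\|x^+-p\|\le\|x-p\|.\tag{1}$$
This applies, in particular, if $g(p)\le-\varepsilon$. If only $g(p)\le0$, then $\langle s,x-p\rangle\ge g(x)>0$, and so
$$\|x^+-p\|^2\le\|x-p\|^2-\lambda\big(\beta\langle s,x-p\rangle-2\varepsilon\big).\tag{2}$$

**Definition 6** *An interval $[t,t')$ is* compatible *with $z\in R^n$ if $g_{i(j)}(z)\le0$ for $t\le j<t'$. A run is* almost Fejér at $z$ *if for every $\eta>0$ there is $T$ such that*
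$$\|x^{t'}-z\|\le\|x^t-z\|+\eta$$
*for all intervals $[t,t')$ that are compatible with $z$ and have $t\ge T$.*

We allow $z\notin Q$ in order to handle windows of unbounded length.

**Lemma 7** *A run that is almost Fejér at every $z\in R^n$ converges to a point of $Q$.*

**Proof.** Fix $y\in Q$. Every interval is compatible with $y$, so the run is bounded. Let $z$ be a cluster point nearest to $y$. We claim that there are $\eta_0>0$ and $T_0$ such that
$$t\ge T_0,\quad\|x^t-z\|<\eta_0\quad\Longrightarrow\quad g_{i(t)}(z)\le0.\tag{3}$$
Otherwise there are an index $i$ with $g_i(z)>0$ and a subsequence $x^{t_k}\to z$ with $i(t_k)=i$. Subgradients are bounded on bounded sets, so $\lambda_{t_k}$ is bounded away from zero for large $k$. By (2), these steps decrease the squared distance to $y$ by at least a fixed positive amount. A cluster point of $\{x^{t_k+1}\}$ is then nearer to $y$ than $z$ is, a contradiction.

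Given $0<\eta<\eta_0/2$, take $T$ from Definition 6, and take $t\ge\max\{T,T_0\}$ with $\|x^t-z\|<\eta$. By (3) and induction, every interval $[t,t')$ is compatible with $z$ and $\|x^{t'}-z\|<2\eta$. Thus the run converges to $z$. Repetitiveness and (3) give $z\in Q$. ■

We now verify the hypothesis of Lemma 7 in three situations. The letter $C$ denotes constants that may depend on the problem, on $\beta$ and on $z$, but not on the iteration indices.

**Lemma 8** *If $\Sigma_2<\infty$, every run is almost Fejér at every $z$.*

**Proof.** First let $[t,t')$ be a compatible interval on which the control has a constant value $i$. Write $g=g_i$ and $\varepsilon=\varepsilon_t$, and let $t$ be so large that $(1+2/\beta)\varepsilon\le\hat\varepsilon$.

By (2), the distance to $z$ does not increase before the first $j\in[t,t')$ with $0<g(x^j)\le2\varepsilon/\beta$. If there is such a $j$, put $x:=x^j$ and
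$$p_1:=x+\frac{g(x)+\varepsilon}{\hat\varepsilon}(\hat x^i-x),\qquad p_2:=z+\frac{\varepsilon}{\hat\varepsilon}(\hat x^i-z).$$
Convexity gives $g(p_1),g(p_2)\le-\varepsilon$. By (1), the remaining steps of the interval increase neither the distance to $p_1$ nor the distance to $p_2$. The first fact gives
$$\|x^{t'}-x\|\le2\|p_1-x\|\le C\varepsilon(1+\|x-z\|).$$
The second then gives
$$\|x^{t'}-z\|^2-\|x-z\|^2\le2\langle x^{t'}-x,p_2-z\rangle\le C\varepsilon^2(1+\|x-z\|).$$
Hence $(1+\|\cdot-z\|^2)^{1/2}$ increases by at most $C\varepsilon_t^2$ over the interval.

For a general compatible interval, summing over its blocks bounds this increase by $E:=CE_2(t)$. Squaring gives $\|x^{t'}-z\|^2\le(\|x^t-z\|+E)^2+2E$, and $E\to0$ as $t\to\infty$. ■

To go beyond squares we need a geometric lemma. It is modelled on the boundedness arguments for successive projections in [1, 3, 11]. We write $d(x,L)$ for the distance from $x$ to $L$.

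**Lemma 9** *For every finite family $\mathcal L$ of linear subspaces of $R^n$ there is $\kappa\ge1$ with the following property. Let $\rho_n=0$ and $\rho_{k-1}\ge\kappa\rho_k$ for $k=1,\dots,n$. Suppose that for each step $x\mapsto x^+$ of a finite sequence there is $L\in\mathcal L$ such that $x^+-x\perp L$ and, for $k=1,\dots,n$,*
$$d(x^+,L)\ge\rho_{k-1}/\kappa\quad\Longrightarrow\quad\|x^+\|^2\le\|x\|^2-2\rho_k\|x^+-x\|.\tag{4}$$
*Then the squared norm of the last term exceeds that of the first by at most $\rho_0^2$.*

**Proof.** Let $\mathcal L^*$ consist of $R^n$ and all intersections of members of $\mathcal L$. By equivalence of norms on $(M\cap L)^\perp$, there is $\kappa_0\ge1$ with
$$d(x,M\cap L)\le\kappa_0\big(d(x,M)+d(x,L)\big)\qquad(x\in R^n,\ M,L\in\mathcal L^*).$$
Put $\kappa:=3\kappa_0$ and
$$\Phi(x):=\|x\|^2+\max_{M\in\mathcal L^*}\big(\rho_{\dim M}^2-d^2(x,M)\big).$$
The term with $M=R^n$ is zero, so $\|x\|^2\le\Phi(x)\le\|x\|^2+\rho_0^2$. It suffices to show that $\Phi(x^+)\le\Phi(x)$.

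Let $M$ attain the maximum at $x^+$, and put $k:=\dim M$. Then $d(x^+,M)\le\rho_k$. If $M\subseteq L$, the step preserves the orthogonal projection onto $M$. It therefore preserves $\|\cdot\|^2-d^2(\cdot,M)$, and the inequality follows.

Otherwise $\dim(M\cap L)<k$, and maximality gives $d^2(x^+,M\cap L)\ge\rho_{k-1}^2-\rho_k^2$. Thus
$$d(x^+,L)\ge\frac{\rho_{k-1}-\rho_k}{\kappa_0}-\rho_k\ge\frac{\rho_{k-1}}{\kappa_0}-2\rho_k\ge\frac{\rho_{k-1}}\kappa .$$
The function $h:=\max\{0,\rho_k^2-d^2(\cdot,M)\}$ is $2\rho_k$-Lipschitz. Hence (4) yields
$$\Phi(x^+)=\|x^+\|^2+h(x^+)\le\|x\|^2+h(x)\le\Phi(x).\qquad■$$

The next statement is a case of Meshulam's theorem [11]; see [4, 12] for recent extensions. We derive it for completeness, writing $u_+:=\max\{u,0\}$.

**Corollary 10** *Given finitely many nonzero vectors $a_i$, there is $D$ such that every sequence that starts at $0$ and has steps*
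$$\pi^+=\pi-\theta\frac{(\langle a_i,\pi\rangle+2)_+}{\|a_i\|^2}a_i,\qquad0\le\theta\le2-\beta/2,\tag{5}$$
*stays in the ball of radius $D$. Both $i$ and $\theta$ may vary from step to step.*

**Proof.** Consider a step of length $\ell>0$. Put $b_i:=2/\|a_i\|$, $h:=\langle a_i,\pi\rangle/\|a_i\|$ and $h^+:=h-\ell$. Then $\ell=\theta(h+b_i)$ and $|h^++b_i|\le h+b_i$, so
$$\|\pi\|^2-\|\pi^+\|^2=\ell\big((2-\theta)(h+b_i)-2b_i\big)\ge\ell\big(\tfrac\beta2|h^+|-3b_i\big).$$
Since $|h^+|=d(\pi^+,a_i^\perp)$, Lemma 9 applies to the hyperplanes $a_i^\perp$ with $\rho_{k-1}:=(2\kappa/\beta)(2\rho_k+3\max_ib_i)$. Take $D:=\rho_0$. ■

We say that $g\in C^{1,\gamma}$ if $g$ is differentiable and $\nabla g$ is Hölder continuous with exponent $\gamma$ on bounded sets.

**Lemma 11** *Let $0<\gamma\le1$. If all $g_i\in C^{1,\gamma}$ and $\Sigma_{2+\gamma}<\infty$, every run is almost Fejér at every $z$.*

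**Proof.** Translate so that $z=0$, and let $I:=\{i\mid g_i(0)=0\}$. For $i\in I$, the gradient $a_i:=\nabla g_i(0)$ is nonzero by Condition 5. The convex function $r_i(y):=g_i(y)-\langle a_i,y\rangle$ is nonnegative, and
$$r_i(y)\le C\|y\|^{1+\gamma}\qquad(\|y\|\le1).\tag{6}$$
Choose $c\in(0,1]$ such that, for $i\in I$,
$$\|s-a_i\|\le c\quad\Longrightarrow\quad(2-\beta)\|a_i\|^2\le(2-\beta/2)\|s\|^2.$$
Call a correction *critical* if its index $i$ lies in $I$ and its gradient satisfies $\|s-a_i\|\le c$.

*The moving point.* Let $[t,t')$ be compatible with $0$. Put $\pi^t:=0$. Leave $\pi^j$ unchanged except at critical corrections, where, with $a=a_i$, we set
$$\mu:=\min\left\{\lambda,\ \frac{\alpha\varepsilon(\langle a,\pi\rangle+2)_+}{\|s\|^2}\right\},\qquad\pi^+:=\pi-\frac\mu\varepsilon a .$$
By the choice of $c$, this step has the form (5). Thus $\|\pi^j\|\le D$, with $D$ independent of the interval. We claim that, if $t$ is large enough, every step of the interval satisfies
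$$\|x^+-\varepsilon\pi^+\|^2\le\|x-\varepsilon\pi\|^2+C\varepsilon^{2+\gamma}\|\pi^+-\pi\|.\tag{7}$$
Only corrections need to be checked. Write $p:=\varepsilon\pi$, so that $\|p\|\le D\varepsilon$.

*Noncritical corrections.* If $g(0)<0$, then $g(p)\le-\varepsilon$ for large $t$, and (1) gives (7).

Otherwise $i\in I$ and $e:=s-a$ has norm greater than $c$. By (6), we can fix $\delta>0$ such that all the $r_i$ are at most $c\delta/2$ on the ball of radius $2\delta$. For large $t$, that ball contains $y:=p+\delta e/\|e\|$. The subgradient inequality gives
$$\langle s,x-p\rangle-g(x)\ge\langle s,y-p\rangle-g(y)=\delta\|e\|-\langle a,p\rangle-r(y)\ge\frac{c\delta}2-D\|a\|\varepsilon .$$
The right-hand side is at least $\varepsilon$ for large $t$, so (1) again gives (7).

*Critical corrections.* Put $u:=x-p$, $e:=s-a=\nabla r(x)$ and $f:=(\lambda-\mu)s$. Then
$$x^+-\varepsilon\pi^+=u-f-\mu e.$$
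For large $t$, (6) gives $r(p)\le\varepsilon$, and hence $g(p)\le\varepsilon(\langle a,\pi\rangle+1)$. If $\mu<\lambda$, it follows that
$$(\lambda-\mu)\|s\|^2=\alpha\big(g(x)+\varepsilon-\varepsilon(\langle a,\pi\rangle+2)_+\big)\le\alpha\big(g(x)-g(p)\big)\le\alpha\langle s,u\rangle .$$
Therefore $2\langle f,u\rangle\ge(2/\alpha)\|f\|^2\ge(1+\beta/2)\|f\|^2$. This also holds if $\mu=\lambda$, because then $f=0$. Combining it with
$$\|f+\mu e\|^2\le(1+\beta/2)\|f\|^2+(1+2/\beta)\mu^2\|e\|^2,$$
we obtain
$$\|u-f-\mu e\|^2\le\|u\|^2-2\mu\langle e,x-p'\rangle,\qquad p':=p+\left(\tfrac12+\tfrac1\beta\right)\mu e .$$
Convexity and nonnegativity of $r$ give
$$-\langle e,x-p'\rangle\le r(p')-r(x)\le r(p').$$
Finally, $\mu=\varepsilon\|\pi^+-\pi\|/\|a\|\le C\varepsilon$, so $\|p'\|\le C\varepsilon$. Now (6) proves (7).

*Summation.* Let $\Delta_j$ be the last term of (7) at step $j$. Within a block, $\pi^j$ moves in one direction, so its total movement there is at most $2D$. Hence
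$$\sum_{j=t}^{t'-1}\Delta_j\le CE_{2+\gamma}(t).$$
For $u^j:=x^j-\varepsilon_j\pi^j$, inequality (7) gives
$$\|u^{j+1}\|\le(\|u^j\|^2+\Delta_j)^{1/2}+D(\varepsilon_j-\varepsilon_{j+1}).$$
By induction,
$$\|u^j\|\le\Big(\|x^t\|^2+\sum_{l=t}^{j-1}\Delta_l\Big)^{1/2}+D(\varepsilon_t-\varepsilon_j).$$
Thus $\|x^{t'}\|\le\|x^t\|+(CE_{2+\gamma}(t))^{1/2}+D\varepsilon_t$. The last two terms tend to zero as $t\to\infty$. ■

Say that $g$ has the *line property* if, whenever it vanishes on a nondegenerate segment, it vanishes on the whole line through that segment. Real-analytic functions have this property, and so do strictly convex functions.

**Lemma 12** *If all $g_i$ have the line property, every run is almost Fejér at every $z$.*

**Proof.** Let $z=0$, and let $L_i$ be the subspace of directions along which $g_i$ is everywhere constant. All subgradients of $g_i$ are orthogonal to $L_i$.

Fix $i$ with $g_i(0)\le0$ and drop the index. We claim that for every $\delta>0$ there is $\rho>0$ such that all sufficiently late corrections with index $i$ satisfy
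$$d(x^+,L)\ge4\delta\quad\Longrightarrow\quad\|x^+\|^2\le\|x\|^2-2\rho\|x^+-x\|.\tag{8}$$
If $L=R^n$, there are no such corrections. Otherwise we may subtract from $x$ and $x^+$ their common component in $L$, and so assume that $x\in L^\perp$.

Suppose that $\|x\|<\delta$. The subgradient inequality at $0$ and at $\hat x^i$ gives $g(x)\le\delta\|s\|$ and $\|s\|\ge\hat\varepsilon/(\delta+\|\hat x^i\|)$. Hence $\|x^+\|<3\delta+2\varepsilon/\|s\|<4\delta$ at late steps. It remains to treat $\|x\|\ge\delta$.

For a unit vector $e\in L^\perp$, the function $g$ cannot vanish identically on the segment $[0,\delta e/2]$. If it did, it would vanish on the line spanned by $e$. It would then be constant along all parallel lines [13, Theorem 8.6], which would put $e$ in $L$. By compactness and continuity, there are therefore $c>0$ and $\delta'\in(0,\delta/2)$ such that
$$g(p)\le c/2,\qquad\max_{0\le\tau\le\delta/2}|g(p+\tau e)|\ge c$$
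for all $\|p\|\le\delta'$ and all unit vectors $e\in L^\perp$.

Take $p:=\delta's/\|s\|\in L^\perp$. Since $\|x-p\|>\delta/2$, some point $y=p+\tau(x-p)$ with $0\le\tau<1$ has $|g(y)|\ge c$. There are two cases.

- If $g(y)\le-c$, then $(1-\tau)\langle s,x-p\rangle\ge g(x)-g(y)\ge c$.
- If $g(y)\ge c$, convexity forces $g(x)\ge c$, so $\langle s,x-p\rangle\ge g(x)-g(p)\ge c/2$.

In both cases $\langle s,x\rangle\ge c/2+\delta'\|s\|$. Once $\varepsilon\le\beta c/4$, inequality (2) at the origin proves (8) with $\rho=\beta\delta'/2$.

Let $\rho(\delta)$ be a value that works for all the relevant indices. Given $\eta>0$, put $\rho_0:=\eta$, $\rho_n:=0$ and
$$\rho_k:=\min\{\rho_{k-1}/\kappa,\ \rho(\rho_{k-1}/(4\kappa))\}\qquad(1\le k<n).$$
Only finitely many values of $\delta$ are involved, so (4) holds on all sufficiently late compatible intervals. Lemma 9 gives $\|x^{t'}\|^2\le\|x^t\|^2+\eta^2$. ■

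**Theorem 13** *Let Condition 5 hold. Every run of Algorithm 4 converges to a point of $Q$ in each of the following cases:*

*(i) $\Sigma_2<\infty$;*

*(ii) all $g_i\in C^{1,\gamma}$ for some $\gamma\in(0,1]$, and $\Sigma_{2+\gamma}<\infty$;*

*(iii) all $g_i$ have the line property, as happens if they are real-analytic.*

**Proof.** Combine Lemma 7 with Lemmas 8, 11 and 12, respectively. ■

## 4 Divergence of the method and sharpness of the threshold

Fix $\gamma\in(0,1]$ and write points of the plane as $x=(w,v)$. Let $\chi$ be a convex nondecreasing $C^\infty$ function on $[0,\infty)$ that is constant near $0$ and satisfies $\chi(r)=r$ for $r\ge1$. Convexity implies that $\chi(r)\ge r$ for all $r$. Define
$$N(w,v):=\big(|w|^{1+\gamma}+|v|^{1+\gamma}\big)^{1/(1+\gamma)},\qquad G(w,v):=v+\chi(N(w,v))-w .$$
The function $G$ is convex and belongs to $C^{1,\gamma}$. For $\gamma=1$ it belongs to $C^\infty$.

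We use the two constraints $G_\pm(w,v):=G(w,\pm v)\le0$. Their common solution set is a half-line on the $w$-axis.

For $w\ge1$ we have $G=v+N-w$, which has the sign of $v$. Thus Condition 5 holds. At any point of the half-plane $H:=\{w>1\}$ with $v\ne0$, exactly one of the two constraints is violated, and its value is at least $|v|$.

For $(w,v)\in H$ with $v>0$, the gradient of $G$ is $s=(-s_1,s_2)$, where
$$s_1=1-\big(1+(v/w)^{1+\gamma}\big)^{-\gamma/(1+\gamma)}\in(0,1),\qquad s_2=1+(v/N)^\gamma\in(1,2).\tag{9}$$
The formulas for $G_-$ follow by reflection. Every correction in $H$ therefore satisfies
$$w^+-w=\lambda s_1>0,\qquad|v^+-v|=\lambda s_2,\qquad\lambda\ge\tfrac\beta5(|v|+\varepsilon),\tag{10}$$
with $s_1,s_2$ evaluated at $(w,|v|)$. In particular, a run that starts in $H$ stays there.

We first show that landing exactly on the $w$-axis is exceptional.

**Lemma 14** *Fix $\alpha,\varepsilon>0$, and let $F:H\to H$ be the iterative step for $G_+$ or $G_-$. The preimage under $F$ of a Lebesgue null set is null.*

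**Proof.** By symmetry, consider $G_+$. On $\{v\le0\}$ the map $F$ is the identity. On $\{v>0\}$ use the coordinates $w>1$ and $r:=v/w>0$. The gradient $s$ depends only on $r$, and $F=wP(r)-R(r)$, where
$$P(r):=(1,r)-\alpha G(1,r)\frac{s}{\|s\|^2},\qquad R(r):=\alpha\varepsilon\frac{s}{\|s\|^2}.$$
The Jacobian determinant $w\det(P,P')-\det(P,R')$ is real-analytic.

Suppose that it vanishes identically. Then so do $\det(P,P')$ and $\det(P,R')$. Since $P(r)\to(1,0)$ as $r\downarrow0$, the first identity shows that $P(r)$ is a nonzero horizontal vector for small $r$. The second then shows that the vertical component $\alpha\varepsilon s_2/\|s\|^2$ of $R$ is constant for small $r$. By (9), however, this component is less than $\alpha\varepsilon$ and tends to $\alpha\varepsilon$ as $r\downarrow0$. This is a contradiction.

The determinant therefore vanishes only on a null set. Elsewhere $F$ is a local diffeomorphism, and the assertion follows. ■

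**Lemma 15** *Let $m\ge2$ and $j\in\mathcal M$. Put $g_j:=G_+$ and $g_i:=G_-$ for $i\ne j$, and suppose that*
$$\sum_{\sigma\in S,\ i(\sigma)=j}\varepsilon_\sigma^{2+\gamma}=\infty.\tag{11}$$
*If a run $x^t=(w_t,v_t)$ starts in $H$ and has $v_t\ne0$ for all $t$, then $w_t\to\infty$.*

**Proof.** The set $\mathcal T$ of correction times is infinite, because no iterate is feasible and the control is repetitive. The sequence $\{w_t\}$ is nondecreasing. Suppose that it is bounded. By (9) and (10), there is $c>0$ with
$$w_{t+1}-w_t\ge c\min\{1,|v_t|\}^{2+\gamma}\qquad(t\in\mathcal T).$$
Hence $\sum_{t\in\mathcal T}|v_t|^{2+\gamma}<\infty$. For $t\in\mathcal T$, the number $v_{t+1}$ is the value of $v$ at the next correction time. So $\sum_{t\in\mathcal T}|v_{t+1}|^{2+\gamma}<\infty$ as well. Since (10) gives $\beta\varepsilon_t/5\le|v_t|+|v_{t+1}|$, we conclude that
$$\sum_{t\in\mathcal T}\varepsilon_t^{2+\gamma}<\infty.\tag{12}$$

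Now let $\sigma\in S$ with $i(\sigma)=j$. Step $\sigma-1$ uses $G_-$ and step $\sigma$ uses $G_+$. If the former is not a correction, then $v_\sigma>0$ and the latter is one. Thus $\sigma-1\in\mathcal T$ or $\sigma\in\mathcal T$. Since $\varepsilon_{\sigma-1}\ge\varepsilon_\sigma$, (12) contradicts (11). ■

**Theorem 16** *Let $m\ge2$ and $0<\gamma\le1$. Fix any control, perturbations and relaxation parameters for Algorithm 4 with $\Sigma_{2+\gamma}=\infty$. Then the functions $g_1,\dots,g_m$ can be chosen from $\{G_+,G_-\}$ so that Condition 5 holds and $\|x^t\|\to\infty$ for almost every $x^0\in H$.*

**Proof.** Some index $j$ satisfies (11). Choose the functions as in Lemma 15. By Lemma 14, the initial points in $H$ whose runs ever meet $\{v=0\}$ form a countable union of null sets. Lemma 15 applies to all the others. ■

We can now state the exact criterion.

**Theorem 17** *Let $n,m\ge2$ and $0<\gamma\le1$. Fix any control, perturbations and relaxation parameters for Algorithm 4. Consider all CFPs in $R^n$ with $m$ constraint functions of class $C^{1,\gamma}$ that satisfy Condition 5. The following are equivalent:*

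*(i) $\Sigma_{2+\gamma}<\infty$;*

*(ii) on every such problem, every run converges to a point of $Q$;*

*(iii) on every such problem, every run is bounded.*

*For $\gamma=1$, the equivalence remains true with $C^\infty$ in place of $C^{1,1}$.*

**Proof.** Theorem 13 shows that (i) implies (ii), and clearly (ii) implies (iii). If (i) fails, apply Theorem 16 with functions that ignore the last $n-2$ coordinates. These functions are $C^\infty$ when $\gamma=1$. ■

Assuming boundedness of the run, or of $Q$, does not improve the threshold over the class of repetitive controls.

**Proposition 18** *Let $0<\gamma\le1$ and $\sum_t\varepsilon_t^{2+\gamma}=\infty$, and fix relaxation parameters as in Algorithm 4. There are a planar CFP with four $C^{1,\gamma}$ constraints satisfying Condition 5, and a repetitive control, such that $Q$ is compact and some run is bounded but does not converge. For $\gamma=1$ the constraints are $C^\infty$.*

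**Proof.** Put $V:=2\varepsilon_0/\beta$. At a correction for $G_+$ in $H$, homogeneity gives $G(x)=\langle s,x\rangle\le s_2v$. Hence $\lambda s_2\le\alpha(v+\varepsilon)$, and
$$-(1-\beta)v-2\varepsilon\le v^+\le v.$$
So corrections for $G_\pm$ preserve the bound $|v|\le V$. Under this bound they change $w$ by at most $|v^+-v|\le2V$.

Let $W:=2+4V$ and define
$$g_{1,2}(w,v):=G_\pm(2W+w,v),\qquad g_{3,4}(w,v):=G_\pm(2W-w,v).$$
Then $Q$ is a compact segment containing the origin, and Condition 5 holds. In the strip $|w|<W$, corrections for the first pair increase $w$ and corrections for the second pair decrease it.

There are countably many finite strings of indices. By Lemma 14, we can therefore choose $x^0$ with $|w_0|<1$ and $|v_0|<V$ such that no string leads from $x^0$ to $\{v=0\}$ without leaving the strip.

Repeat the pair of indices $1,2$ until $w\ge1$, then repeat the pair $3,4$ until $w\le-1$, and continue alternately. Throughout, $|w_t|\le1+4V<W$ and $0<|v_t|\le V$. Each phase ends, by Lemma 15 applied to the cyclic control on its two constraints. The resulting control is repetitive, and the run is bounded and does not converge. ■

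Finally, no part of Theorem 13 survives if Condition 5 is reduced to $Q\ne\emptyset$.

**Example 19** *Let $n=m=1$, $g_1(x)=x^2$, $\alpha_t=1$ and $\sum_t\varepsilon_t=\infty$. Then $S$ is empty, and some run is unbounded.*

Indeed, a correction is $x^+=(x-\varepsilon_t/x)/2$, which maps each of $(0,\infty)$ and $(-\infty,0)$ increasingly onto $R$. No orbit stays positive forever, since then $x^{t+1}<x^t/2$ and $\varepsilon_t<(x^t)^2$ would make $\{\varepsilon_t\}$ summable.

Suppose that an open interval $J$ of initial points is mapped at some time homeomorphically onto $(K,\infty)$, where $K>0$. Follow the orbit of $K$ until it is nonpositive. This gives a subinterval of $J$ that is mapped onto $(0,\infty)$, and one step later onto $R$. At that time, the preimage of $(-1,0)$ in this subinterval has compact closure in $J$. Its image after the next step contains $(K',\infty)$ for some $K'>K+1$.

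Start with $J=(1,\infty)$ and repeat this construction. The nested intervals have a common point, and its run is unbounded.

## 5 Consequences for the choice of parameters

Take $\varepsilon_t=(t+1)^{-\nu}$ with $0<\nu\le1$. All these sequences are admissible in [5], and by [8] all give finite convergence under an almost cyclic control when a Slater point exists.

They behave differently when only Condition 5 is known. For $n,m\ge2$ and an almost cyclic control, convergence on all $C^{1,\gamma}$ problems holds exactly when
$$\nu>\frac1{2+\gamma}.$$
For $C^\infty$ problems the condition is $\nu>1/3$. Any $\nu\in(1/2,1]$ gives both guarantees for arbitrary convex constraints: finite convergence with a Slater point, and convergence to a solution under Condition 5.

Expanding controls can move the threshold. For the control of Example 3 it becomes $\nu>1/(4+2\gamma)$. If the same windows are filled cyclically, it returns to $\nu>1/(2+\gamma)$. The criterion depends on the control only through its switching times.

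For nonsmooth constraints our results determine the critical exponent, but they do not give an exact criterion. Under almost cyclic control, $\nu>1/2$ suffices and every $\nu<1/2$ fails on some problem. We leave the case $\nu=1/2$ open.

## References

[1] R. Aharoni, P. Duchet and B. Wajnryb, Successive projections on hyperplanes, *Journal of Mathematical Analysis and Applications*, **103** (1984), 134–138.

[2] S. Arora, Z. Li and A. Panigrahi, Understanding gradient descent on the edge of stability in deep learning, *Proceedings of Machine Learning Research*, **162** (2022), 948–1024.

[3] I. Bárány, J.E. Goodman and R. Pollack, Do projections go to infinity?, in: *Applied Geometry and Discrete Mathematics*, DIMACS Series, **4**, American Mathematical Society, 1991, 51–61.

[4] H.H. Bauschke and T.T. Tung, Extending Meshulam's result on the boundedness of orbits of relaxed projections onto affine subspaces from finite to infinite-dimensional Hilbert spaces, arXiv:2602.00544, 2026.

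[5] Y. Censor, W. Chen and H. Pajoohesh, Finite convergence of a subgradient projections method with expanding controls, *Applied Mathematics and Optimization*, **64** (2011), 273–285.

[6] Y. Censor and A. Lent, Cyclic subgradient projections, *Mathematical Programming*, **24** (1982), 233–235.

[7] P.L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115–152.

[8] A.R. De Pierro and A.N. Iusem, A finitely convergent "row-action" method for the convex feasibility problem, *Applied Mathematics and Optimization*, **17** (1988), 225–235.

[9] V.I. Kolobov, S. Reich and R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, *Journal of Fixed Point Theory and Applications*, **23** (2021); arXiv:2102.00471.

[10] V.I. Kolobov, S. Reich and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, *Mathematical Programming*, **194** (2022), 1163–1183.

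[11] R. Meshulam, On products of contractions, *Discrete Mathematics*, **154** (1996), 307–310.

[12] D. Reem and Y. Censor, On the boundedness of infinite products of relaxed projections: perturbations resilience and dynamic string-averaging, arXiv:2607.25797, 2026.

[13] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
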